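\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,9.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}

\title{Wald-Type Multiple Permutation Tests\\ without a Consistent Covariance Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studentized permutation tests keep their level in finite samples under exchangeability and asymptotically under heteroscedasticity. The second guarantee, including its recent extension to multiple testing by covariance correction, rests on a consistent covariance estimator. We show where it ends when the dimension $d$ grows with the sample size $n$, and how to restore it.

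For two normal samples of equal size, the permuted Wald-type test is asymptotically valid for all nonsingular covariance matrices if $d=o(n^{2/3})$. It is not valid for all of them at the order $n^{2/3}$, and beyond this order its size can tend to one.

We then construct a multiple permutation test from cross-fitted Wald-type statistics. It controls the family-wise error rate in finite samples when the pooled data are exchangeable. It has asymptotic strong control for fixed numbers of hypotheses and of comparably large groups, whenever the ranks of the hypotheses diverge and stay below a sufficiently small multiple of $n$. The groups may have arbitrary nonsingular covariance matrices. The only distributional condition is bounded kurtosis of one-dimensional projections; neither symmetry nor independent coordinates are required. With a sufficiently large ridge term and diverging effective dimension, ranks up to $n^{2-\delta}$ are covered. For normal data and local alternatives, the procedure is asymptotically equivalent to the full-sample Wald-type tests calibrated with the true covariance matrices. The main tool is a decoupling inequality that replaces the normal-theory independence of means and covariance estimators.
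\end{abstract}

\section{Introduction}
Permutation tests are attractive because they can offer two guarantees at once. Under exchangeability they keep their level at every sample size \cite{hemerik}. With a studentized statistic, they also remain asymptotically valid when only the parameters of interest agree across groups \cite{janssen,cr13,pbk,cr16}. Munko and Sattler \cite{ms} recently carried the second guarantee over to multiple testing. They whiten the permuted estimator and then give it the estimated covariance matrix of the original estimator.

These results treat the dimension as fixed and use consistent covariance estimators. An extension to increasing dimension is listed in \cite{ms} as an open problem. It matters most for Wald-type statistics, which invert an estimated covariance matrix. Their $\chi^2$ approximation is poor when the dimension is not small relative to the sample size, and that is a main reason for permuting them. For example, with four coordinates and groups of five to ten observations, the asymptotic tests in \cite[Table~1]{ms} have family-wise error rates (FWERs) above $40\%$.

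When the dimension is proportional to the sample size, random matrix theory describes Hotelling's statistic \cite{bs,pz} and its ridge-regularized versions \cite{cppw,lappw}. These papers assume a common covariance matrix, and data that are normal or linear images of independent coordinates. Unequal covariance matrices are well understood for statistics that do not invert a full covariance estimator. This includes unweighted sums of squares \cite{cq,wx} and diagonally weighted ones \cite{pa,fzwz}. Covariance-weighted two-sample tests are studied in the recent preprints \cite{pwang,adjust}; the second divides residual contrasts between estimating the weights and calibrating the test. We are not aware of a result that gives both permutation guarantees for a fully whitened statistic in proportional dimension, even for one hypothesis.

This paper provides such a result, for a fixed number of hypotheses about groups of comparable size. Its contributions are as follows.
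\begin{itemize}
\item The existing approach has a sharp limit. For two normal samples of equal size, the permuted Wald-type test breaks down at $d\asymp n^{2/3}$ (Theorem~\ref{thm:break}).
\item If the observations in each product are left out of the covariance estimator, the means behave as if they were normal and independent of \emph{all} the covariance estimators in use. This needs only a bound on fourth moments of linear forms (Theorem~\ref{thm:dec}). Under the same condition, normal theory for Hotelling's statistic itself fails (Example~\ref{ex:hot}).
\item This leads to a multiple permutation test that is valid in finite samples under exchangeability (Theorem~\ref{thm:finite}). It has asymptotic strong FWER control for hypotheses whose ranks diverge and are at most a small multiple of $n$, or at most $n^{2-\delta}$ with a suitable ridge term (Proposition~\ref{prop:eig} and Theorem~\ref{thm:main}).
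\item For normal data and local alternatives, leaving out observations costs no asymptotic power (Theorem~\ref{thm:eff}).
\end{itemize}
Several ingredients are borrowed. Deleting diagonal terms goes back to \cite{cq}, and leaving observations out of estimated diagonal weights to \cite{pa,fzwz}. Permuting a Gaussian $p$-value is a form of prepivoting \cite{beran,cr16,cf}. The proofs use Lindeberg's replacement method, see \cite{chatterjee}, and Hoeffding's device of two independent permutations \cite{hoeffding}. The new step is to replace an observation only where it enters a mean, to retain it in every inverse matrix, and to bound the one term that then fails to cancel.

Section~\ref{sec:methods} contains the setup, the procedure and the asymptotic results. Section~\ref{sec:examples} specializes them to three testing problems, and Section~\ref{sec:discussion} discusses their scope. The finite-sample result is in Appendix~\ref{sec:finite}, and the remaining proofs are in Appendix~\ref{sec:proofs}.

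\section{Methodology}\label{sec:methods}
After fixing the notation in Section~\ref{ssec:notation}, we locate the failure of the usual statistic in Section~\ref{ssec:break}. Section~\ref{ssec:dec} states the decoupling inequality, and Section~\ref{ssec:test} turns it into a multiple test.

\subsection{Notation}\label{ssec:notation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\preceq$ for the Loewner order, and $A^+$ for the Moore--Penrose inverse.

\paragraph{Testing problem}
We observe $k$ independent samples. Sample $i$ consists of $n_i$ i.i.d.\ vectors $X_{i1},\dots,X_{in_i}\in\R^d$ with mean $\mu_i$ and covariance matrix $\Gamma_i$, and $n=\sum_i n_i$. For $\ell\in\{1,\dots,L\}$, let $H_{\ell1},\dots,H_{\ell k}\in\R^{r_\ell\times d}$ satisfy the contrast condition $\sum_iH_{\ell i}=0$. The hypotheses are
\[
\mathcal H_{0,\ell}:\ \theta_\ell:=\sum_{i=1}^kH_{\ell i}\mu_i=0,\qquad \ell\in\{1,\dots,L\}.
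\]
Set
\[
\Sigma_{\ell\ell'}:=\sum_{i=1}^k\frac n{n_i}H_{\ell i}\Gamma_iH_{\ell' i}\T,\qquad \Sigma_\ell:=\Sigma_{\ell\ell}.
\]
Let $\widehat\theta_\ell$ and $\widehat\Sigma_\ell$ be obtained by inserting the sample means and the unbiased sample covariance matrices $\widehat\Gamma_i$. For a deterministic matrix $\Lambda_\ell\succeq0$, define
\[
W_\ell:=n\,\widehat\theta_\ell\T(\widehat\Sigma_\ell+\Lambda_\ell)^+\widehat\theta_\ell .
\]
The choice $\Lambda_\ell=0$ gives the Wald-type statistic, and other choices give its ridge versions. The dimensions, distributions and matrices may all depend on $n$. The level $\alpha\in(0,1)$ is fixed.

\paragraph{Permutation}
A uniform random permutation $\pi$, independent of the data, redistributes all $n$ observations over the $n$ positions. The corresponding population quantities are
\[
\bar\mu:=\sum_{t=1}^k\frac{n_t}n\mu_t,\qquad
\bar\Gamma:=\sum_{t=1}^k\frac{n_t}n\bigl\{\Gamma_t+(\mu_t-\bar\mu)(\mu_t-\bar\mu)\T\bigr\},\qquad
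\Sigma^\pi_\ell:=\sum_{i=1}^k\frac n{n_i}H_{\ell i}\bar\Gamma H_{\ell i}\T .
\]

\paragraph{Assumptions and consequences}
We call a centered random vector $\xi$ \emph{$\kappa$-regular} if
\begin{equation}\label{eq:reg}
\E(u\T\xi)^4\le\kappa\,\{\E(u\T\xi)^2\}^2\qquad\text{for all }u.
\end{equation}

\begin{ass}\label{ass:basic}
There are constants $\rho,\delta\in(0,1)$ and $\kappa\ge3$ such that the following hold.
\begin{enumerate}
\item \textbf{Design}: $k$ and $L$ are fixed, and $n_i\ge\rho n$ for all $i$.
\item \textbf{Moments}: Each $X_{i1}-\mu_i$ is $\kappa$-regular.
\item \textbf{Dimension}: For all $\ell$, the matrix $\Sigma_\ell+\Lambda_\ell$ is invertible, $r_\ell\le n^{2-\delta}$, and
\[
\sigma_\ell^2:=\tr\bigl[\{(\Sigma_\ell+\Lambda_\ell)^{-1}\Sigma_\ell\}^2\bigr]\to\infty .
\]
\end{enumerate}
\end{ass}
For $\Lambda_\ell=0$, the effective dimension $\sigma_\ell^2$ equals $r_\ell$. Condition \eqref{eq:reg} is preserved by linear maps. It allows skewed and discrete distributions, and it does not force $|\xi|^2$ to concentrate.

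\subsection{Breakdown of the permuted Wald-type statistic}\label{ssec:break}
For $L=1$, the covariance correction of the Wald-type statistic reduces to recomputing that statistic from the permuted data \cite[Example~5]{ms}. The next theorem gives the size of this test in a balanced design.

\begin{theorem}\label{thm:break}
Consider two normal samples with $n_1=n_2=n/2$, $\mu_1=\mu_2$ and positive definite $\Gamma_1,\Gamma_2$, and let $d\to\infty$. Let $\alpha_n$ be the probability that the Wald-type statistic for $\mu_1=\mu_2$ exceeds the $(1-\alpha)$-quantile of its permutation distribution. Put
\[
\eta:=d^{-1}\tr\{(\Gamma_1+\Gamma_2)^{-1}(\Gamma_1-\Gamma_2)\}\in(-1,1).
\]
\begin{enumerate}
\item[(a)] If $d=o(n^{3/4})$, then, with $\Phi$ the standard normal distribution function,
\[
\alpha_n=1-\Phi\Bigl(\Phi^{-1}(1-\alpha)-\frac{\eta^2d^{3/2}}{\sqrt2\,n}\Bigr)+o(1).
\]
\item[(b)] There is an absolute constant $c>0$ such that $\alpha_n\to1$ whenever $d\le c\,\eta^4n$ and $\eta^2d^{3/2}/n\to\infty$.
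\end{enumerate}
\end{theorem}

Thus $d=o(n^{2/3})$ suffices for all pairs of covariance matrices in this design. The pair $\Gamma_1=3\Gamma_2$, for which $\eta=1/2$, shows that the order cannot be improved. One might try to remove the bias by normal-theory calculations. Under \eqref{eq:reg} this does not work, even for one sample with identity covariance matrix.

\begin{example}[Normal theory fails for Hotelling's statistic]\label{ex:hot}
Let $\varepsilon$ be a random sign, independent of $G\sim\mathcal N_d(0,I)$, and put $X=(\varepsilon,\sqrt2\,\mathbf 1\{\varepsilon=1\}G)$. This vector is centered, has covariance matrix $I_{d+1}$ and is $6$-regular. Take $n$ copies, with $d\le n/4$ and $d/n^{2/3}\to\infty$.

Hotelling's one-sample statistic is an increasing function of $y$, the squared length of the projection of $(1,\dots,1)\T$ on the column space of the data matrix. For normal data, $y/n$ has the $\mathrm{Beta}(\frac{d+1}2,\frac{n-d-1}2)$ distribution, so the critical value for $y$ is $d+O(\sqrt d)$. In the present example, the last $d$ columns span a uniformly distributed subspace of the coordinates with $\varepsilon_a=1$. They contribute $y_0=d+O_P(\sqrt d)$. Adding the first column gives
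\[
y=y_0+\frac{(\sum_a\varepsilon_a-y_0)^2}{n-y_0}\ge d+(1+o_P(1))\frac{d^2}n .
\]
Since $d^2/n$ is of larger order than $\sqrt d$, the size of the test tends to one.
\end{example}

\subsection{Decoupling means from covariance estimators}\label{ssec:dec}
We therefore use bilinear forms in two means, with a weight matrix computed from the remaining observations. One such form is easy to analyze by conditioning. To retain the power of the full sample, however, we need many of them. Each observation then enters the means of some forms and the weights of others. The next theorem shows that this dependence is negligible, although the weights need not converge.

\begin{theorem}\label{thm:dec}
Let $\xi_1,\dots,\xi_n$ be independent $\kappa$-regular vectors, $\kappa\ge3$. Let $\zeta_a\sim\mathcal N(0,\Cov(\xi_a))$ be independent of each other and of all $\xi_a$. Let $\tau\ge1$ and $1\le r\le n^2$. For each $h\in\{1,\dots,N\}$, suppose we are given
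\begin{itemize}
\item disjoint sets $I_h,I_h',J_h\subset\{1,\dots,n\}$;
\item a deterministic matrix $0\preceq A_h\preceq I$ of order at most $r$ with $\sigma_h:=\|A_h\|_F\ge1$, and deterministic matrices $B_{ha}$ with $\Cov(B_{ha}\xi_a)\preceq\tau A_h$;
\item a symmetric matrix $M_h$ that is a function of $(\xi_a)_{a\in J_h}$ and satisfies $\|M_h\|\le\tau$.
\end{itemize}
Assume that each $a\in J_h$ enters $M_h$ through a rank-one update
\begin{equation}\label{eq:update}
M_h=M_{ha}-\frac{\omega_{ha}}n\,M_{ha}z_{ha}z_{ha}\T M_{ha},\qquad z_{ha}=B_{ha}\xi_a+w_{ha}.
\end{equation}
Here $\omega_{ha}\in[0,\tau]$ is a function of $(\xi_{a'})_{a'\in J_h}$. The symmetric matrix $M_{ha}$ and the vector $w_{ha}$ are functions of $(\xi_{a'})_{a'\in J_h\setminus\{a\}}$, with $\|M_{ha}\|\le\tau$ and $\E|w_{ha}|^4\le\tau\sigma_h^2$. Define $F=(F_1,\dots,F_N)$ by
\[
F_h(x_1,\dots,x_n):=\frac1{n\sigma_h}\Bigl(\sum_{a\in I_h}B_{ha}x_a\Bigr)\T M_h\Bigl(\sum_{a\in I_h'}B_{ha}x_a\Bigr),
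\]
where $M_h$ is always computed from the $\xi_a$. If the partial derivatives of $f\in C^3(\R^N)$ of orders one to three are bounded by one, then
\[
\bigl|\E f(F(\xi))-\E f(F(\zeta))\bigr|\le C_\kappa\,\tau^{C}N^3\,\frac{r^{1/4}}{\sqrt n}.
\]
The constant $C$ is absolute, and $C_\kappa$ depends only on $\kappa$.
\end{theorem}

\subsection{The cross-fitted permutation test}\label{ssec:test}
Choose $b\ge3$ and split the positions of sample $i$ into $b$ cells of size $m_i=n_i/b\ge2$. If necessary, fewer than $b$ observations per sample are discarded beforehand, and all notation refers to those that remain. The $j$th cells of all samples form block $j$. With $\bar X_i^{(j)}$ and $\widehat\Gamma_i^{(j)}$ the mean and the unbiased covariance estimator of cell $(i,j)$, put
\[
Y_{\ell j}:=\sqrt{\frac nb}\sum_{i=1}^kH_{\ell i}\bar X_i^{(j)},\qquad
\widehat\Sigma_\ell^{(jj')}:=\frac1{b-2}\sum_{s\ne j,j'}\sum_{i=1}^k\frac n{n_i}H_{\ell i}\widehat\Gamma_i^{(s)}H_{\ell i}\T,
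\]
and
\[
K_{\ell,jj'}:=Y_{\ell j}\T\bigl(\widehat\Sigma_\ell^{(jj')}+\Lambda_\ell\bigr)^+Y_{\ell j'},\qquad j<j'.
\]
Collect these numbers in the vector $K_\ell=(K_{\ell,jj'})_{j<j'}$. The test statistics and their estimated correlations are
\[
T_\ell:=\frac{\sum_{j<j'}K_{\ell,jj'}}{|K_\ell|},\qquad
\widehat R_{\ell\ell'}:=\frac{K_\ell\T K_{\ell'}}{|K_\ell|\,|K_{\ell'}|}.
\]
If $K_\ell=0$, we set $T_\ell=0$ and take the $\ell$th row and column of $\widehat R$ from the identity matrix.

For a correlation matrix $R$, let $\Phi_R$ be the distribution function of the largest coordinate of an $\mathcal N(0,R)$ vector. Put
\[
\widehat p_\ell:=1-\Phi_{\widehat R}(T_\ell),\qquad \widehat p:=\min_\ell\widehat p_\ell .
\]
Draw independent uniform permutations $\pi_1,\dots,\pi_B$, and let $\widehat p^{\,\pi_s}$ be $\widehat p$ computed from the permuted data. We reject $\mathcal H_{0,\ell}$ if
\begin{equation}\label{eq:test}
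p_\ell:=\frac{1+\#\{s\le B:\widehat p^{\,\pi_s}\le\widehat p_\ell\}}{B+1}\le\alpha .
\end{equation}
The correction for dependence thus uses an $L\times L$ matrix, which can be estimated even when $\Sigma_\ell$ cannot. Each permutation requires one $L$-variate normal probability and no further resampling of the data.

\begin{ass}\label{ass:block}
\leavevmode
\begin{enumerate}
\item \textbf{Number of blocks}: $b\to\infty$, $\log b=o(\log n)$, and $b=o(\sigma_\ell)$ for all $\ell$.
\item \textbf{Stable inversion}: There is $c_*>0$ such that, with probability tending to one,
\[
\widehat\Sigma_\ell^{(jj')}+\Lambda_\ell\succeq c_*(\Sigma_\ell+\Lambda_\ell)\qquad\text{for all }\ell\text{ and }j<j'.
\]
The same holds for the randomly permuted data, with $\Sigma^\pi_\ell$ in place of $\Sigma_\ell$.
\end{enumerate}
\end{ass}
Without ridge terms, $b=3+\lfloor\log\min_\ell r_\ell\rfloor$ satisfies the first part. The second part is a one-sided bound and is much weaker than consistency. In the following cases it holds automatically.

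\begin{proposition}\label{prop:eig}
Under Assumptions~\ref{ass:basic} and~\ref{ass:block}.1, Assumption~\ref{ass:block}.2 holds if each $\ell$ satisfies one of the following conditions, where $c_0\in(0,1)$ is any constant.
\begin{enumerate}
\item[(a)] $r_\ell\le\gamma n$, where $\gamma>0$ is a constant depending only on $\kappa$, $\rho$ and $k$.
\item[(b)] $\Lambda_\ell\succeq c_0\Sigma_\ell^\pi$.
\item[(c)] The data are normal, $\Gamma_t\succeq c_0\bar\Gamma\succ0$ for all $t$, the contrast is $\theta_\ell=\mu_i-\mu_{i'}$, and $d\le(1-c_0)(n_i+n_{i'})$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:block} hold, and let $B\to\infty$. Then $\max_\ell|p_\ell-\widehat p_\ell|\to0$ in probability, and the test \eqref{eq:test} has the following properties.
\begin{enumerate}
\item[(a)] For every configuration of true and false hypotheses, $\limsup_n\mathrm{FWER}\le\alpha$.
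\item[(b)] If all hypotheses are true, $\mathrm{FWER}\to\alpha$.
\item[(c)] If $n\,\theta_\ell\T(\Sigma_\ell+\Lambda_\ell)^{-1}\theta_\ell/\sigma_\ell\to\infty$, then $\mathcal H_{0,\ell}$ is rejected with probability tending to one.
\end{enumerate}
\end{theorem}

For $\Lambda_\ell=0$, the condition in (c) is the one under which the $\chi^2$ test is consistent for normal data with known $\Sigma_\ell$. For normal data we can also compare constants. Given $\widehat\Gamma_1,\dots,\widehat\Gamma_k$, the null means and covariances of the statistics $W_\ell$ are
\[
a_\ell:=\tr(\widehat M_\ell\Sigma_\ell),\qquad
v_{\ell\ell'}:=2\,\tr(\widehat M_\ell\Sigma_{\ell\ell'}\widehat M_{\ell'}\Sigma_{\ell'\ell}),\qquad
\widehat M_\ell:=(\widehat\Sigma_\ell+\Lambda_\ell)^+.
\]
An oracle that knows the $\Gamma_i$ can therefore calibrate the $W_\ell$ through
\[
T^\circ_\ell:=(W_\ell-a_\ell)/\sqrt{v_{\ell\ell}},\qquad R^\circ_{\ell\ell'}:=v_{\ell\ell'}/\sqrt{v_{\ell\ell}v_{\ell'\ell'}} .
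\]

\begin{theorem}\label{thm:eff}
In the setting of Theorem~\ref{thm:main}, suppose that the data are normal and that $n\,\theta_\ell\T(\Sigma_\ell+\Lambda_\ell)^{-1}\theta_\ell=O(\sigma_\ell)$ for all $\ell$. Then, for all $\ell$,
\[
T_\ell=T_\ell^\circ+o_P(1),\qquad \widehat R=R^\circ+o_P(1),\qquad p_\ell=1-\Phi_{R^\circ}(T^\circ_\ell)+o_P(1).
\]
\end{theorem}

\section{Examples}\label{sec:examples}
In each example, Assumptions~\ref{ass:basic}.1 and~\ref{ass:basic}.2 are in force, $d\to\infty$, and $b=3+\lfloor\log d\rfloor$.

\subsection{Multiple contrasts of mean vectors}
Let $H_{\ell i}=h_{\ell i}I_d$, where $(h_{\ell i})$ is a Dunnett-type, Tukey-type or centering matrix. Let $\Lambda_\ell=0$, and let the $\Gamma_i$ be positive definite. Then $\sigma_\ell^2=d$, and Theorem~\ref{thm:main} applies whenever $d\le\gamma n$. No relation between the $\Gamma_i$ and no bound on their condition numbers is needed. The means involved in false hypotheses may be arbitrarily far apart. For pairwise comparisons of normal groups with $\Gamma_t\succeq c_0\bar\Gamma$, Proposition~\ref{prop:eig}(c) extends the range to any fixed fraction below one of the smallest combined size of two compared groups.

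\subsection{Multivariate ANOVA}
For the single hypothesis $\mu_1=\dots=\mu_k$, stack the differences $\mu_i-\mu_1$, so that $r_1=(k-1)d$. Take $\Lambda_1=0$. Since $L=1$, the procedure is the ordinary permutation test based on $T_1$. It keeps its level in finite samples when all groups have the same distribution. Its size tends to $\alpha$ when only the means agree, provided that the $\Gamma_i$ are positive definite and $(k-1)d\le\gamma n$. This is a proportional-dimension counterpart of the studentized permutation tests in \cite{pbk,cr16}.

\subsection{More coordinates than observations}
For pairwise comparisons, let $\Lambda_\ell=\lambda I_d$ with fixed $\lambda>0$. Suppose that $\|\bar\Gamma\|$ is bounded and that each $\tr(\Gamma_i)/d$ is bounded away from zero. Then $\sigma_\ell^2\asymp d$, and Proposition~\ref{prop:eig}(b) applies. Theorem~\ref{thm:main} holds for $d\le n^{2-\delta}$. This gives a version of the regularized Hotelling test \cite{cppw,lappw} for unequal covariance matrices and without a model of independent coordinates.

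\section{Discussion}\label{sec:discussion}
Consistent covariance estimation is not necessary for combining finite-sample validity under exchangeability with asymptotic validity under heteroscedasticity, even for a statistic that inverts a full covariance matrix. The statistic does have to be changed, as Theorem~\ref{thm:break} shows. Cross-fitting removes the bias, and Theorem~\ref{thm:dec} controls the dependence that remains.

The results have several limits. The finite-sample guarantee requires exchangeability of the whole pooled sample, and strong control is asymptotic. The number of hypotheses is fixed and their effective dimensions must diverge, so the method complements \cite{ms} rather than replacing it. The constant $\gamma$ is small and has not been optimized. The threshold $n^{2/3}$ is proved for the balanced normal two-sample problem, and the equivalence with the oracle for normal data. The test depends on the assignment of observations to blocks. We have not studied its small-sample behavior by simulation.

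Natural next questions are the choice of $b$ in finite samples, data-dependent ridge terms, and a version of Theorem~\ref{thm:main} that leaves out single observations instead of blocks.

\appendix
\section{Finite-Sample Result under Exchangeability}\label{sec:finite}
The quantity $\widehat p$ is the same function of the original and of the permuted data. The standard argument \cite{hemerik} therefore applies, without Assumptions~\ref{ass:basic} and~\ref{ass:block}.

\begin{theorem}\label{thm:finite}
If the $n$ pooled observations are exchangeable, then $P(\min_\ell p_\ell\le\alpha)\le\alpha$ for every $d$, $L$ and $B$.
\end{theorem}
\begin{proof}
Permuting the data by a further independent uniform permutation does not change their law. Hence $(\widehat p,\widehat p^{\,\pi_1},\dots,\widehat p^{\,\pi_B})$ is exchangeable. The number $(B+1)\min_\ell p_\ell$ counts the entries of this vector that are at most the first. For at most $\alpha(B+1)$ of the entries can the analogous count be at most $\alpha(B+1)$.
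\end{proof}

\section{Proofs}\label{sec:proofs}
We use three elementary facts.

First, since $\kappa\ge3$, centered normal vectors are $\kappa$-regular. Expanding the fourth power shows that sums of independent $\kappa$-regular vectors are $\kappa$-regular. By Minkowski's inequality, a $\kappa$-regular vector satisfies $\E|U|^4\le\kappa(\E|U|^2)^2$.

Second, let $U,V$ be independent and $\kappa$-regular with covariance matrices $\preceq\tau A$, where $0\preceq A\preceq I$. Conditioning on $V$ and using the first fact gives, for deterministic $G$,
\begin{equation}\label{eq:bil}
\{\E(U\T GV)^4\}^{1/4}\le\sqrt\kappa\,\tau\|A^{1/2}GA^{1/2}\|_F\le\sqrt\kappa\,\tau\min\{\|G\|_F,\ \|G\|\,\|A\|_F\}.
\end{equation}

Third, let $Q=\sum_s\lambda_s(g_s^2-1)$ with independent standard normal $g_s$. Its explicit characteristic function gives
\begin{equation}\label{eq:chaos}
\bigl|\log\E e^{\mathrm iQ}+\tfrac12\Var(Q)\bigr|\le C\max_s|\lambda_s|\,\Var(Q).
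\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:break}]
By affine invariance, assume $\mu_1=\mu_2=0$ and $\Gamma_1+\Gamma_2=2I$. Then $\tr\,\Gamma_1=d(1+\eta)$ and $\tr\,\Gamma_2=d(1-\eta)$. In both parts we may assume that $d/n$ is below a small absolute constant.

\emph{The observed statistic.} We have $W=g\T S^{-1}g$, where $g\sim\mathcal N_d(0,I)$ is independent of $S=(\widehat\Gamma_1+\widehat\Gamma_2)/2=I+\Xi$. With probability tending to one, $\|\Xi\|\le C\sqrt{d/n}\le1/2$ by \cite[Theorem~4.6.1]{vershynin}. On this event,
\[
|\tr\,S^{-1}-d+\tr\,\Xi-\tr\,\Xi^2|=|\tr(\Xi^3S^{-1})|\le Cd^{5/2}n^{-3/2}.
\]
Write $\Xi=(n-2)^{-1}\sum_{a\le n-2}E_a$ with $E_a=y_ay_a\T-\E y_ay_a\T$. The $y_a$ are independent and centered normal, half with covariance $\Gamma_1$ and half with covariance $\Gamma_2$. Then $\tr\,\Xi=O_P(1)$.

The terms $\tr(E_aE_{a'})$, $a<a'$, are centered and uncorrelated, with variance $O(d^2)$. They contribute $O_P(1)$ to $\tr\,\Xi^2$. If $y_a$ has covariance $\Gamma_i$, then $\tr\,E_a^2$ has mean $(\tr\,\Gamma_i)^2+\tr\,\Gamma_i^2$ and variance $O(d^4)$. These terms contribute $(1+\eta^2)d^2/n+O_P(1+d^2n^{-3/2})$. Consequently,
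\begin{equation}\label{eq:obs}
W=d+(1+\eta^2)\frac{d^2}n+\sqrt{2d}\,Z_n+\varepsilon_n+O_P(1),\qquad P\bigl(|\varepsilon_n|\le Cd^{5/2}n^{-3/2}\bigr)\to1,
\end{equation}
where $Z_n=(W-\tr\,S^{-1})/\sqrt{2d}=O_P(1)$. If $d=o(n)$, then $Z_n$ is asymptotically standard normal by \eqref{eq:chaos}.

\emph{The permutation distribution.} Let $\mathsf P$ be the projection on the column space of the centered $n\times d$ data matrix. It has rank $d$ and zero row sums. Let $v\in\{-1,1\}^n$ encode a balanced assignment to the two groups. The total scatter matrix is the within-group scatter matrix plus a rank-one term. The Sherman--Morrison formula therefore shows that the Wald-type statistic for this assignment is
\begin{equation}\label{eq:y}
(n-2)\,y/(n-y),\qquad y=v\T\mathsf Pv .
\end{equation}
We condition on the data. A uniform $v$ can be generated from a uniform perfect matching and independent signs $\epsilon$ as $v=D\epsilon$, where $D$ has one column $e_a-e_{a'}$ for each matched pair. Then $DD\T=I-\Pi$, where $\Pi$ is the permutation matrix of the matching. The matrix $G=D\T\mathsf PD$ has rank at most $d$ and $\|G\|\le2$. With $s_2=\sum_a\mathsf P_{aa}^2$,
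\[
\tr\,G=d-\tr(\mathsf P\Pi),\qquad
\|G\|_F^2=d-2\tr(\mathsf P\Pi)+\tr(\mathsf P\Pi\mathsf P\Pi),\qquad
\sum_pG_{pp}^2\le8s_2 .
\]
Since the row sums vanish, the sum of $\mathsf P_{a_1a_2}\mathsf P_{a_3a_4}$ over distinct indices equals $d^2+2d-6s_2$. Two given disjoint pairs belong to the matching with probability $1/\{(n-1)(n-3)\}$. Separating coincident indices, and taking expectations over the matching, gives
\[
\E\{\tr(\mathsf P\Pi)\}^2\le\frac{2d}{n-1}+\frac{3d^2}{(n-1)(n-3)},\qquad
\E\,\tr(\mathsf P\Pi\mathsf P\Pi)\le2s_2+\frac{3d^2}{(n-1)(n-3)} .
\]
The last trace is nonnegative, since it equals $\|\mathsf P\Pi\mathsf P\|_F^2$.

Now $y=\tr\,G+\sum_{p\ne q}G_{pq}\epsilon_p\epsilon_q$ and $\|G\|_F^2\le4d$. Hence $\E(y-d)^2=O(d)$, uniformly in the data. By \eqref{eq:y}, the critical value is at most $d+d^2/n+Cd^3/n^2+O(\sqrt d)$. If $d\le c\eta^4n$ with $c$ small, the terms $Cd^3/n^2$ and $Cd^{5/2}n^{-3/2}$ add up to at most $\eta^2d^2/(2n)$. Comparison with \eqref{eq:obs} proves (b).

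For (a), note that $\mathsf P_{aa}\le C|X_a-\bar X|^2/n$ when $\|\Xi\|\le1/2$, where $X_a$ and $\bar X$ are the pooled observations and their mean. Thus $s_2=O_P(d^2/n)=o_P(d)$. It follows that $\tr\,G=d+O_P(1)$. The off-diagonal part of $G$ has squared Frobenius norm $d(1+o_P(1))$ and bounded operator norm. A quadratic form in independent signs with zero diagonal is asymptotically normal if the ratio of its operator norm to its Frobenius norm tends to zero \cite{dejong}. So the permutation distribution of $(y-d)/\sqrt{2d}$ converges in probability to $\mathcal N(0,1)$. By \eqref{eq:y}, the critical value is
\[
d+d^2/n+\sqrt{2d}\,\Phi^{-1}(1-\alpha)+o_P(\sqrt d).
\]
Since $d=o(n^{3/4})$ gives $\varepsilon_n=o_P(\sqrt d)$, part (a) follows from \eqref{eq:obs}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
In this proof, $\lesssim$ hides a factor $C_\kappa\tau^C$. We replace $\xi_a$ by $\zeta_a$ in the argument of $F$, for $a=1,\dots,n$ in turn. Fix a step $a$, and let $\mathcal F$ be generated by all $\xi_{a'},\zeta_{a'}$ with $a'\ne a$.

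Let $U_h$ and $V_h$ be the current sums over $I_h$ and $I_h'$, divided by $\sqrt n$. They are $\kappa$-regular with covariance matrices $\preceq\tau A_h$. Moreover, $U_h$, $V_h$ and $(\xi_{a'})_{a'\in J_h}$ are independent. Before and after the step, the value of $F$ is
\[
F^0+\Psi\xi_a+\Delta\qquad\text{and}\qquad F^0+\Psi\zeta_a+\Delta,
\]
where the vector $F^0$ and the matrix $\Psi$ are $\mathcal F$-measurable. The nonzero coordinates of the increments are
\begin{align*}
(\Psi x)_h&=\sigma_h^{-1}n^{-1/2}(B_{ha}x)\T M_hV_h&&\text{if }a\in I_h,\text{ and symmetrically if }a\in I_h',\\
\Delta_h&=\sigma_h^{-1}U_h\T(M_h-M_{ha})V_h&&\text{if }a\in J_h .
\end{align*}
Expand $f$ to second order around $F^0$ and condition on $\mathcal F$. The vectors $\xi_a$ and $\zeta_a$ have the same first two moments, and $\zeta_a$ is independent of $(\mathcal F,\Delta)$. All terms therefore cancel except the mixed term in $\Psi\xi_a$ and $\Delta$. The step changes $\E f$ by at most
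\begin{equation}\label{eq:step}
\sum_{g,h}\E\bigl|\E[(\Psi\xi_a)_g\Delta_h\mid\mathcal F]\bigr|
+CN^2\sum_h\E\bigl(|(\Psi\xi_a)_h|^3+|(\Psi\zeta_a)_h|^3+|\Delta_h|^3\bigr).
\end{equation}

\emph{The remainder.} By \eqref{eq:bil}, applied conditionally on $M_h$, the first two third moments are $\lesssim n^{-3/2}$. For $a\in J_h$, write $M,z,w,\omega$ for $M_{ha},z_{ha},w_{ha},\omega_{ha}$, and put
\[
D:=\|A_h^{1/2}(M_h-M)A_h^{1/2}\|_F=\frac\omega n\,z\T MA_hMz .
\]
The difference $M_h-M$ has rank at most one, so $D\le2\tau$. Regularity and $\tr(A_hMA_hM)\le\tau^2\sigma_h^2$ give $\E D^2\lesssim(\sigma_h^4+\E|w|^4)/n^2\lesssim\sigma_h^4/n^2$. By \eqref{eq:bil},
\[
\E|\Delta_h|^3\lesssim\sigma_h^{-3}\E D^3\lesssim\sigma_h/n^2\le\sqrt r/n^2 .
\]

\emph{The mixed term.} Suppose that $a\in I_g$ and $a\in J_h$; the case $a\in I_g'$ is the same. Let $Q=\Cov(B_{ga}\xi_a)$ and $\chi=(Q^{1/2})^+B_{ga}\xi_a$. Then $(\Psi\xi_a)_g=u\T\chi$ almost surely, where $u=\sigma_g^{-1}n^{-1/2}Q^{1/2}M_gV_g$ is $\mathcal F$-measurable and $\E|u|^2\lesssim1/n$. By the Cauchy--Schwarz inequality,
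\begin{equation}\label{eq:cs}
\E\bigl|\E[(\Psi\xi_a)_g\Delta_h\mid\mathcal F]\bigr|\lesssim n^{-1/2}\bigl\{\E|\E[\chi\Delta_h\mid\mathcal F]|^2\bigr\}^{1/2}.
\end{equation}
Let a dagger indicate that $\xi_a$ is replaced by an independent copy. The expression in braces equals $\E[\chi\T\chi^\dagger\,\Delta_h\Delta_h^\dagger]$. Insert \eqref{eq:update} and integrate out $U_h$ and $V_h$. This gives
\begin{equation}\label{eq:key}
\frac1{n^2\sigma_h^2}\E\bigl[\omega\omega^\dagger\,(\chi\T\chi^\dagger)\,(z\T G_1z^\dagger)\,(z\T G_2z^\dagger)\bigr],\qquad
G_1=M\Cov(U_h)M,\quad G_2=M\Cov(V_h)M .
\end{equation}
Here $\|G_s\|\lesssim1$ and $\|G_s\|_F\lesssim\sigma_h$ for $s=1,2$. Condition on $\mathcal F$ and expand $z=B_{ha}\xi_a+w$. By \eqref{eq:reg} and \eqref{eq:bil}, the conditional $L^4$ norm of $z\T G_sz^\dagger$ is $\lesssim\sigma_h+|w|+|w|^2\lesssim\sigma_h+|w|^2$. Also $\E(\chi\T\chi^\dagger)^2=\mathrm{rank}(Q)\le r$. H\"older's inequality with exponents $2,4,4$ bounds \eqref{eq:key} by
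\[
\lesssim\frac{\sqrt r\;\E(\sigma_h+|w|^2)^2}{n^2\sigma_h^2}\lesssim\frac{\sqrt r}{n^2}.
\]
Thus \eqref{eq:cs} is $\lesssim r^{1/4}n^{-3/2}$. Since $r\le n^2$, the whole of \eqref{eq:step} is $\lesssim N^3r^{1/4}n^{-3/2}$. Summing over $a$ finishes the proof.
\end{proof}

From now on, $C$ and $c$ denote positive constants that depend only on the constants in the assumptions. Enumerate the pooled observations as $X_a=\mu_{t(a)}+\xi_a$, and call the original group $t(a)$ the \emph{type} of $a$. From the definition of $\bar\Gamma$,
\begin{equation}\label{eq:dom}
\Gamma_t+(\mu_t-\bar\mu)(\mu_t-\bar\mu)\T\preceq\rho^{-1}\bar\Gamma,\qquad \Sigma_\ell\preceq\rho^{-1}\Sigma_\ell^\pi .
\end{equation}
Let $\pi,\pi'$ be independent uniform permutations. Let $N_{ij,t}$ count the observations of type $t$ that $\pi$ places in cell $(i,j)$. Let $N_{ij,i's,t}$ count those among them that $\pi'$ places in cell $(i',s)$. The hypergeometric moment formulas give
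\[
\E N_{ij,t}=\frac{n_tm_i}n,\quad \Var(N_{ij,t})\le m_i,\qquad
\E N_{ij,i's,t}=\frac{n_tm_im_{i'}}{n^2},\quad \Var(N_{ij,i's,t})\le2n .
\]
There are $O(b^2)=n^{o(1)}$ such counts. By Chebyshev's inequality, with probability tending to one, all of them lie within $n^{2/3}$ of their means, also with $\pi$ and $\pi'$ interchanged. We call such permutations \emph{typical}. For large $n$ they satisfy $N_{ij,t}\ge n_tm_i/(2n)$.

\begin{proof}[Proof of Proposition~\ref{prop:eig}]
Case (b) follows from \eqref{eq:dom}. In the other cases it suffices to prove the bound with $\Lambda_\ell$ omitted.

(a) We use the following result of Oliveira \cite[Theorem~1.1]{oliveira}. Let $D_1,\dots,D_m\in\R^r$ be i.i.d., not necessarily centered, with $\E(u\T D_1)^4\le\kappa'\{\E(u\T D_1)^2\}^2$ for all $u$. If $x\ge1$ and $m\ge C_0\kappa'(r+x)$ for an absolute constant $C_0$, then $m^{-1}\sum_sD_sD_s\T\succeq\frac12\E D_1D_1\T$ with probability at least $1-e^{-x}$.

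Fix a typical permutation. In each cell of group $i$, form $\lfloor\rho m_i/(4k)\rfloor$ pairs of observations for every unordered pair of types $\{t,t'\}$, including $t=t'$, with all pairs disjoint. The scatter matrix of a cell dominates half the sum of the outer products of the pair differences. Outside blocks $j$ and $j'$, each pair of types supplies at least $cn$ i.i.d.\ differences. Their images under $H_{\ell i}$ satisfy the moment condition with $\kappa'=8\kappa$.

For small $\gamma$, apply the cited result with $x=\gamma n$, and take a union bound over the $O(b^2)$ cases. The second moment matrices of the differences, averaged with weights $n_tn_{t'}/n^2$, equal $2\bar\Gamma$. Summing over types and over $i$ therefore gives $\widehat\Sigma^{(jj')}_\ell\succeq c\Sigma_\ell^\pi$ for the permuted data. For the original data, use only pairs of type $\{i,i\}$ in group $i$. Their differences have second moment matrix $2\Gamma_i$.

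(c) Normalize so that $\bar\mu=0$ and $\bar\Gamma=I$. Then $\Sigma_\ell,\Sigma_\ell^\pi\preceq CI$. For any fixed arrangement of the data, $\widehat\Sigma_\ell^{(jj')}\succeq n^{-1}G\T G$, where the rows of $G$ are $\nu=(b-2)(m_i+m_{i'}-2)$ orthonormal within-cell contrasts of the observations. For large $n$ we have $d\le(1-c_0/2)\nu$. With probability tending to one, the data matrix, and hence every such $G$, has norm at most $C_1\sqrt\nu$.

For a unit vector $u$, the normal vector $Gu$ has covariance matrix $\succeq c_0I$. Thus $P(|Gu|\le2\epsilon\sqrt\nu)\le(C\epsilon)^\nu$. The unit sphere has an $(\epsilon/C_1)$-net with at most $(3C_1/\epsilon)^d$ points. For a small constant $\epsilon$, the union bound over the net and over $j<j'$ tends to zero. Hence $G\T G\succeq\epsilon^2\nu I$ for all $j<j'$ with probability tending to one.
\end{proof}

The next lemma treats two cases together.
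\begin{itemize}
\item In case (O), the statistics are computed from the centered observations $\xi_a$ in their original positions.
\item In case (P), they are computed from the permuted observations $X_a$. Here $\Sigma_\ell$ is replaced by $\Sigma^\pi_\ell$ throughout, also in the definition of $\sigma_\ell$.
\end{itemize}
By \eqref{eq:dom} and the min--max principle, the replacement reduces $\sigma_\ell$ by at most a factor $\rho$. So $b=o(\sigma_\ell)$ in both cases. With $N_0=\binom b2$, put
\[
Z_\ell:=\frac{\sum_{j<j'}K_{\ell,jj'}}{\sqrt{N_0}\,\sigma_\ell},\qquad
\widehat\Omega_{\ell\ell'}:=\frac{K_\ell\T K_{\ell'}}{N_0\sigma_\ell\sigma_{\ell'}} .
\]
Then $T_\ell=Z_\ell/\widehat\Omega_{\ell\ell}^{1/2}$, and $\widehat R$ is the correlation matrix of $\widehat\Omega$.

\begin{lemma}\label{lem:limit}
Under Assumptions~\ref{ass:basic} and~\ref{ass:block}, every subsequence has a further subsequence along which the following holds.

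In case (O), $(Z,\widehat\Omega)$ converges in distribution to $(\Omega^{1/2}g,\Omega)$. Here $\Omega$ is a random positive semi-definite matrix with almost surely positive diagonal, and $g\sim\mathcal N_L(0,I)$ is independent of $\Omega$.

In case (P), the versions for $\pi$ and $\pi'$ converge jointly to $(\Omega_1^{1/2}g_1,\Omega_1)$ and $(\Omega_2^{1/2}g_2,\Omega_2)$. These are of the same form, and $g_1$, $g_2$ and $(\Omega_1,\Omega_2)$ are independent.
\end{lemma}

\begin{proof}
We suppress $\ell$ where possible. Put
\[
\Theta=\Sigma_\ell+\Lambda_\ell,\quad A=\Theta^{-1/2}\Sigma_\ell\Theta^{-1/2},\quad C_i=\Theta^{-1/2}H_{\ell i},\quad
S_{jj'}=\Theta^{-1/2}(\widehat\Sigma_\ell^{(jj')}+\Lambda_\ell)\Theta^{-1/2}.
\]
Then $0\preceq A\preceq I$ and $\|A\|_F=\sigma$. For an observation $a$ placed in group $i$, let $B_a=\sqrt b\,(n/n_i)C_i$. We have
\[
\Theta^{-1/2}Y_{\ell j}=U_j+e_j,\qquad U_j=n^{-1/2}\sum_{a\text{ in block }j}B_a\xi_a .
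\]
In case (O), $e_j=0$. In case (P), the contrast condition gives
\[
e_j=\sqrt{\frac nb}\sum_{i,t}\Bigl(\frac{N_{ij,t}}{m_i}-\frac{n_t}n\Bigr)C_i(\mu_t-\bar\mu).
\]
By \eqref{eq:dom}, $|C_i(\mu_t-\bar\mu)|\le C$ in this case, and so $\E|e_j|^2\le C$. In both cases, given the permutations,
\begin{equation}\label{eq:bounds}
\Cov(B_a\xi_a)\preceq CbA,\qquad \Cov(U_j)\preceq CA,\qquad \E S_{jj'}\preceq CI .
\end{equation}
In case (O), $\Cov(U_j)=A$ and $\E S_{jj'}=I$. In case (P), \eqref{eq:bounds} follows from \eqref{eq:dom}.

\emph{Step 1: regularization.} Let $M_{jj'}=(S_{jj'}+b^{-2}I)^{-1}$ and $K^*_{jj'}=U_j\T M_{jj'}U_{j'}$. Given the permutations, $U_j$, $U_{j'}$ and $S_{jj'}$ are independent. On $\{S_{jj'}\succeq c_*I\}$ we have $\|S_{jj'}^{-1}-M_{jj'}\|\le Cb^{-2}$. On this event, the conditional second moment of $K_{jj'}-K^*_{jj'}$ is therefore at most
\[
C\bigl(b^{-4}\sigma^2+|e_j|^2+|e_{j'}|^2+|e_j|^2|e_{j'}|^2\bigr).
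\]
Since $\sum_j|e_j|^2=O_P(b)$, Assumption~\ref{ass:block} yields $|K-K^*|^2/\sigma^2=O_P(b^{-2}+b^2/\sigma^2)=o_P(1)$. By the Cauchy--Schwarz inequality, it suffices to prove the lemma for $K^*$.

\emph{Step 2: decoupling.} Condition on the permutations. We apply Theorem~\ref{thm:dec} to all entries $K^*_{\ell,jj'}/\sigma_\ell$, in case (P) for both permutations at once. The three index sets of an entry are block $j$, block $j'$ and the remaining blocks.

Let $a$ lie in a remaining block, and let $\bar X_{-a}$ be the mean of the other observations in its cell. The updating formula for a sample covariance matrix gives
\[
S_{jj'}=S^{-a}+\frac{zz\T}{n(b-2)},\qquad z=B_a(X_a-\bar X_{-a}),
\]
where $S^{-a}\succeq0$ does not involve $\xi_a$. By the Sherman--Morrison formula, \eqref{eq:update} holds with $M_{ha}=(S^{-a}+b^{-2}I)^{-1}$, $\omega\in[0,1]$ and $w=B_a(\mu_{t(a)}-\bar X_{-a})$.

The mean of $w$ is zero in case (O), and it has squared norm at most $Cb$ in case (P). The centered part of $w$ is $\kappa$-regular. Its expected squared norm is at most $Cb^2\tr(A)/n\le Cb^2\sigma$, because $\tr\,A\le\sqrt{r_\ell}\,\sigma\le n\sigma$. Hence $\E|w|^4\le Cb^4\sigma^2$. Theorem~\ref{thm:dec} applies with $\tau=Cb^4$ and $N\le Lb^2$. Its bound is $O(b^Cn^{-\delta/4})=o(1)$, uniformly in the permutations.

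A smooth, compactly supported function of $(Z,\widehat\Omega)$ has bounded derivatives of orders one to three as a function of the normalized entries. Indeed, these entries are $O(\sqrt{N_0})$ on its support. It therefore suffices to prove the lemma for $\widetilde K_{jj'}=\widetilde U_j\T M_{jj'}\widetilde U_{j'}$, where $\widetilde U_j$ is formed from the $\zeta_a$.

\emph{Step 3: the Gaussian array.} Condition on the data and the permutations. With probability tending to one, the permutations are typical and all $\|M_{jj'}\|\le1/c_*$. We work on this event.

Let $\Omega_n$ be the conditional covariance matrix of $Z$. Entries belonging to different pairs $\{j,j'\}$ are uncorrelated, so $\Omega_n$ is also the conditional mean of $\widehat\Omega$. By \eqref{eq:bil}, the normalized entries have bounded fourth moments. Entries belonging to disjoint pairs are independent. Hence $\Omega_n$ is bounded and $\widehat\Omega-\Omega_n=O_P(b^{-1/2})$.

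Each $Z_\ell$ is a centered quadratic form in standard normal variables. Its operator norm is at most $C/\sigma_\ell$, because $|\sum_{j<j'}u_j\T M_{jj'}u_{j'}|\le Cb\sum_j|u_j|^2$. By \eqref{eq:chaos}, the conditional characteristic function of $Z$ differs by $o(1)$ from that of $\mathcal N(0,\Omega_n)$. In case (P), the same argument applies to the joint vector for $\pi$ and $\pi'$.

We next bound the diagonal of $\Omega_n$ from below. In case (O), let $A_0=A$. In case (P), let $A_0$ be $A$ without the contribution of the terms $(\mu_t-\bar\mu)(\mu_t-\bar\mu)\T$. Then $0\preceq A-A_0\preceq I$ has rank at most $k^2$, so $\sigma_0:=\|A_0\|_F\ge\sigma-k$. Typicality gives $\Cov(U_j)\succeq A_0/2$. Two applications of the Cauchy--Schwarz inequality show, for $M\succ0$,
\[
\|A_0^{1/2}MA_0^{1/2}\|_F\ge\frac{\tr(MA_0^2)}{\sigma_0}\ge\frac{\sigma_0^3}{\tr(M^{-1}A_0^2)} .
\]
By Jensen's inequality,
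\[
(\Omega_n)_{\ell\ell}\ge\frac{\sigma_0^2}{4\sigma^2q^2},\qquad q:=\frac1{N_0\sigma_0^2}\sum_{j<j'}\tr(M_{jj'}^{-1}A_0^2).
\]
As $\E q\le C$ by \eqref{eq:bounds}, we obtain $1/(\Omega_n)_{\ell\ell}=O_P(1)$.

\emph{Step 4: two permutations.} Let primes on $A$, $C_i$ and $\widetilde U_j$ refer to hypothesis $\ell'$ and permutation $\pi'$. Then
\[
\Cov(\widetilde U_j,\widetilde U_s')=\sum_{i,i',t}\frac{nb}{n_in_{i'}}N_{ij,i's,t}\,C_i\Gamma_t(C'_{i'})\T .
\]
If each count is replaced by its mean, the coefficient becomes $n_t/(nb)$, and the sum vanishes because $\sum_iC_i=0$. By \eqref{eq:dom}, $C_i\Gamma_t^{1/2}=A^{1/2}O$ for some $O$ with $\|O\|\le C$. For typical permutations, the covariance therefore has the form $A^{1/2}O_{js}(A')^{1/2}$ with $\|O_{js}\|\le Cbn^{-1/3}$.

By Isserlis' formula, a normalized entry for $\pi$ and one for $\pi'$ have conditional covariance $O(b^2n^{-2/3})$. The two versions of $Z$ thus have conditional cross-covariance $O(b^4n^{-2/3})=o(1)$.

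Finally, choose a subsequence along which $\Omega_n$, or in case (P) its two versions, converges in distribution. Steps 3 and 4 give the stated limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A maximum of finitely many standard normal variables has no atoms. Hence $(R,x)\mapsto\Phi_R(x)$ is continuous, also at singular $R$. By Lemma~\ref{lem:limit} in case (P), $(\widehat p^{\,\pi},\widehat p^{\,\pi'})$ converges to a pair of independent uniform variables. Consequently, for each $u\in[0,1]$, the quantity $B^{-1}\#\{s:\widehat p^{\,\pi_s}\le u\}$ has mean tending to $u$ and variance tending to zero. By monotonicity the convergence is uniform in $u$. This proves $\max_\ell|p_\ell-\widehat p_\ell|\to0$ in probability.

Passing to subsequences, we may assume that the set $\mathcal T$ of true hypotheses is fixed and nonempty. For $\ell\in\mathcal T$, the vector $K_\ell$ is the same as in case (O). With $\widehat R_{\mathcal T}$ the corresponding submatrix of $\widehat R$,
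\[
\min_{\ell\in\mathcal T}\widehat p_\ell\ge1-\Phi_{\widehat R_{\mathcal T}}\Bigl(\max_{\ell\in\mathcal T}T_\ell\Bigr),
\]
with equality if all hypotheses are true. The right side is asymptotically uniform by Lemma~\ref{lem:limit}. This proves (a) and (b).

For (c), use the notation of case (O) and put $e=\sqrt n\,\Theta^{-1/2}\theta_\ell$. On the event in Assumption~\ref{ass:block}.2,
\begin{equation}\label{eq:alt}
K_{jj'}=U_j\T S_{jj'}^{-1}U_{j'}+b^{-1/2}e\T S_{jj'}^{-1}(U_j+U_{j'})+b^{-1}e\T S_{jj'}^{-1}e .
\end{equation}
Sum over $j<j'$ and divide by $\sqrt{N_0}$. The first term gives $O_P(\sigma)$ by Lemma~\ref{lem:limit}, and the second gives $O_P(\sqrt b\,|e|)$. Both are $o_P(|e|^2)$. For the third, use $e\T S_{jj'}^{-1}e\ge|e|^4/(e\T S_{jj'}e)$, $\E S_{jj'}=I$ and Jensen's inequality. It gives at least $|e|^2/q'$ for a positive $q'=O_P(1)$. On the other hand,
\[
|K|/\sqrt{N_0}=O_P\bigl(\sigma+|e|/\sqrt b+|e|^2/b\bigr)=o_P(|e|^2).
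\]
Thus $T_\ell\to\infty$ in probability, and $\widehat p_\ell\le L\{1-\Phi(T_\ell)\}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
We keep the notation of case (O) and of \eqref{eq:alt}, now with $|e|^2=O(\sigma)$. Define $S_0$ like $S_{jj'}$, but averaging over all $b$ blocks. Let $S_*=\Theta^{-1/2}(\widehat\Sigma_\ell+\Lambda_\ell)\Theta^{-1/2}$.

\emph{Comparison of the weights.} Suppose that $S'$ is measurable with respect to a $\sigma$-field $\mathcal G$ and that, for some $\beta\in[1/2,1]$,
\[
S\succeq\beta S',\qquad \E[S-\beta S'\mid\mathcal G]\preceq(1-\beta)(S'+I).
\]
On $\{S'\succeq cI\}$, the matrix $D=(\beta S')^{-1}-S^{-1}$ satisfies $0\preceq D\preceq CI$ and $D\preceq(\beta S')^{-1}(S-\beta S')(\beta S')^{-1}$. Hence $\E[D\mid\mathcal G]\preceq C(1-\beta)I$. Also $\tr(DADA)\le\|D\|\tr(DA^2)$. For $D_1=(S')^{-1}-S^{-1}=D-(\beta^{-1}-1)(S')^{-1}$, we obtain on this event
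\begin{equation}\label{eq:compare}
\E\bigl[\|A^{1/2}D_1A^{1/2}\|_F^2\mid\mathcal G\bigr]\le C(1-\beta)\sigma^2,\qquad
\E\bigl[|e\T D_1e|\mid\mathcal G\bigr]\le C(1-\beta)|e|^2 .
\end{equation}
This applies to $(S,S')=(S_0,S_{jj'})$ with $\beta=1-2/b$. It also applies to $(S_*,S_0)$ with $\beta=\min_i(n_i-b)/(n_i-1)$. To see this, decompose each group's scatter matrix into its within-cell and between-cell parts, which are independent by normality. In both applications $\beta\to1$.

\emph{The numerator.} By normality, the $U_j$ are i.i.d.\ $\mathcal N(0,A)$ and independent of $S_0$ and all $S_{jj'}$. Moreover, $\bar U=b^{-1/2}\sum_jU_j$ is independent of $(S_0,S_*)$. Computing conditional variances and using \eqref{eq:compare} gives
\begin{align*}
\frac2b\sum_{j<j'}U_j\T S_{jj'}^{-1}U_{j'}
&=\bar U\T S_0^{-1}\bar U-\frac1b\sum_jU_j\T S_0^{-1}U_j+o_P(\sigma)\\
&=\bar U\T S_0^{-1}\bar U-\tr(S_0^{-1}A)+o_P(\sigma)\\
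&=\bar U\T S_*^{-1}\bar U-\tr(S_*^{-1}A)+o_P(\sigma).
\end{align*}
The second term of \eqref{eq:alt} contributes $O_P(|e|)=o_P(\sigma)$ to $\frac2b\sum_{j<j'}K_{jj'}$, again by its conditional variance. Likewise $e\T S_*^{-1}\bar U=o_P(\sigma)$. By \eqref{eq:compare}, the third term contributes $e\T S_*^{-1}e+o_P(\sigma)$. Since $W_\ell=(\bar U+e)\T S_*^{-1}(\bar U+e)$ and $a_\ell=\tr(S_*^{-1}A)$,
\begin{equation}\label{eq:num}
\frac2b\sum_{j<j'}K_{\ell,jj'}=W_\ell-a_\ell+o_P(\sigma_\ell),
\end{equation}
and both sides are $O_P(\sigma_\ell)$.

\emph{The covariances.} The last two terms of \eqref{eq:alt} have root mean square $o_P(\sigma)$ over the pairs $j<j'$. They therefore change $\widehat\Omega$ by $o_P(1)$, and $1/\widehat\Omega_{\ell\ell}=O_P(1)$ by Lemma~\ref{lem:limit}. As in Step 3 of its proof, the version of $\widehat\Omega$ without these terms is within $o_P(1)$ of its conditional mean given the weights.

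That mean is an average of terms $\tr(MA_{\ell\ell'}M'A_{\ell\ell'}\T)/(\sigma_\ell\sigma_{\ell'})$. Here $A_{\ell\ell'}=\Cov(U_{\ell j},U_{\ell'j})$, and $M,M'$ are the matrices $S_{jj'}^{-1}$ for $\ell$ and $\ell'$. The trace is bilinear in $(M,M')$. Being a covariance, it is bounded in absolute value by
\[
\|A_\ell^{1/2}MA_\ell^{1/2}\|_F\,\|A_{\ell'}^{1/2}M'A_{\ell'}^{1/2}\|_F .
\]
By \eqref{eq:compare}, we may replace both weights by their versions of $S_*^{-1}$. Hence
\[
\widehat\Omega_{\ell\ell'}=\frac{v_{\ell\ell'}}{2\sigma_\ell\sigma_{\ell'}}+o_P(1).
\]
Together with \eqref{eq:num} and $N_0\sim b^2/2$, this gives $T_\ell=T^\circ_\ell+o_P(1)$ and $\widehat R=R^\circ+o_P(1)$. The statement on $p_\ell$ follows from Theorem~\ref{thm:main} and the uniform continuity of $(R,x)\mapsto\Phi_R(x)$.
\end{proof}

\end{document}
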